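# Determining Sets of Weights for Multiparameter Persistence Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vipond showed that the weighted landscapes of a finitely presented $n$-parameter persistence module, taken over all weights, determine its rank invariant. We find how many weights are needed. Fix $n\ge2$ and any field. For a module with $m$ generators and relations in total, $2m^{2n-1}+1$ adaptively chosen weights determine the rank invariant among all finitely presented modules. We construct modules that need $\Omega(m^{2n-1})$ weights, even if the weights are chosen with full knowledge of the module. For modules presented in the unit cube, and an error $\varepsilon\le1$ in the weighted landscape distance, the worst-case number is $\Theta(\min\{m^{2n-1},\varepsilon^{1-n}\})$. If the axes may be rescaled nonlinearly, the worst-case number for exact recovery falls to $\Theta(m^{n-1})$. Over $\mathbb F_p$, the bound $\Omega(m^{2n-1})$ holds up to a polylogarithmic factor for the first homology of multifiltered complexes with $m$ simplices.

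## 1 Introduction

The persistence landscape [Bub15] turns a barcode into a function to which statistical methods apply. Vipond [Vip18] extended it to modules with $n$ parameters. His construction depends on a weight $w$, which fixes the relative scales of the parameters. He gave two modules with different rank invariants and the same landscape for the weight $\mathbf 1$. He then proved that the family of all weighted landscapes determines the rank invariant of a finitely presented module.

Only finitely many weights can be used in a computation, so it is natural to ask how far this injectivity theorem can be improved. One might expect a few weights to suffice, since a single landscape encodes the barcodes on all lines of a given direction.

Several finiteness results are known. Lesnick and Wright [LW15] reduce the fibered barcode of a 2-parameter module to finitely many templates. Bapat et al. [BBHLM20] do so for any number of parameters, starting from known critical values. Fang, Mio and Needham [FMN26, Theorem 5.19] show, under a constructibility hypothesis, that finitely many directional values determine the closure of the set of displacements over which $k$ classes persist about a given point. If the grades of $m$ generators and relations are known, one line for each pair of grid cells gives the bound $O(m^{2n})$.

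We know of no earlier lower bound on the number of weights that grows with $m$. Morozov and Patel [MP21] show that the generalized persistence diagram of a bifiltration can have cubic size. This does not bound the number of weights, since one landscape contains many rank values.

In this article we determine the order of the number of weights, for fixed $n\ge2$ and over every field. Consider modules with at most $m$ generators and relations, graded in $[0,1]^n$. Let $\nu(m,\varepsilon)$ be the worst-case number of weights needed to determine all their weighted landscapes to within $\varepsilon\in[0,1]$, among all finitely presented modules. We prove that

$$\nu(m,\varepsilon)=\Theta\big(\min\{m^{2n-1},\ \varepsilon^{1-n}\}\big).$$

The case $\varepsilon=0$ is exact recovery of the rank invariant. The upper bound is attained by a procedure that sees only the landscapes it requests. After its first request, that procedure reads a single rank from each landscape. The lower bound allows the weights to be chosen with the module in hand. In the worst case, therefore, a whole further landscape is worth no more than a bounded number of single ranks. The lower bound also applies to any invariant computed from the barcodes on lines with prescribed directions.

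Weights rescale the axes linearly. We show that arbitrary increasing rescalings of the axes reduce the worst-case number for exact recovery to $\Theta(m^{n-1})$. For two parameters, the count drops from cubic to linear.

The distinction between finding an object by adaptive measurements and verifying a known object comes from geometric tomography [GG94]. The number of directions needed by the persistent homology transform is studied in [CMT22].

### 1.1 Outline of Content

Section 2 fixes notation, and Section 3 identifies what one weighted landscape records. Section 4 proves the upper bounds.

Section 5 contains the main construction and the matching lower bound. It also shows that a set of weights fixed in advance works for all finitely presented modules if and only if it is dense.

Section 6 treats nonlinear rescalings. Section 7 gives lower bounds when the competing modules must also be small, or must come from small simplicial complexes.

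## 2 Multiparameter Persistence Theory

Throughout, $n\ge2$ and $\mathbb F$ is a field. Implied constants depend only on $n$ unless we say otherwise. We write $[q]=\{1,\dots,q\}$ and $\mathbf 1=(1,\dots,1)$, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

A *module* is a finitely presented functor $M$ from $(\mathbb R^n,\le)$ to $\mathbb F$-vector spaces. Its *rank invariant* [CZ09] is $\beta_M(a,b)=\operatorname{rk}M(a\le b)$. This does not increase when $a$ decreases or $b$ increases.

**Definition 2.1** (Size). A module has *size at most $m$* if it has a presentation with at most $m$ generators and relations in total. Let $\mathcal M_m$ be the class of modules with such a presentation whose grades all lie in $[0,1]^n$.

**Definition 2.2** (Grid). A *grid* $\Gamma$ is a tuple of finite sets $\Gamma_1,\dots,\Gamma_n\subset\mathbb R$. Each $\Gamma_i$ cuts $\mathbb R$ into intervals, with each cut point belonging to the interval on its right. Products of these intervals are the *cells* $C_j$, indexed in order by $j\in\prod_i\{0,\dots,|\Gamma_i|\}$. A module is *constant on $\Gamma$* if $M(a\le b)$ is invertible whenever $a$ and $b$ lie in the same cell.

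We use three standard facts.

- A module is constant on the grid formed by the coordinates of the grades in any presentation.
- If $M$ is constant on $\Gamma$, it induces a representation of the poset of cells. In particular $\beta_M(a,b)$ depends only on the cells of $a$ and $b$, and $M$ vanishes on $C_j$ if some $j_i=0$.
- A pointwise finite dimensional functor is finitely presented if it is constant on a grid and vanishes outside a translate of the positive orthant.

We shall also *restrict scalars*. If $\mathbb K/\mathbb F$ has finite degree $\kappa$, a module over $\mathbb K$ is a module over $\mathbb F$. Its ranks and the size of its presentation are multiplied by $\kappa$, and the grades are unchanged.

## 3 Weighted Persistence Landscapes

A *weight* is a vector $w\in(0,1]^n$ with $\|w\|_\infty=1$. Its *direction* is $v=(1/w_i)_i\ge\mathbf 1$. Every ray in the open positive orthant contains the direction of exactly one weight.

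**Definition 3.1** (Weighted Landscape) [Vip18]. For $k\ge1$ and $x\in\mathbb R^n$, let

$$\lambda_w(M)(k,x)=\sup\{h\ge0:\ \beta_M(x-hv,\,x+hv)\ge k\},$$

where $\sup\emptyset=0$. The *weighted landscape distance* is $d_\Lambda(M,N)=\sup_w\|\lambda_w(M)-\lambda_w(N)\|_\infty$.

We say that $w$ *sees* the pair $(a,b)$ if $b-a$ is a nonnegative multiple of $v$.

**Lemma 3.2.** The landscape $\lambda_w(M)$ determines, and is determined by, the values of $\beta_M$ on the pairs that $w$ sees.

*Proof.* The definition uses only these values. Conversely, let $b=a+2hv$ with $h\ge0$. We claim that $\beta_M(a,b)\ge k$ if and only if

$$\lambda_w(M)\big(k,\,a+(h+\eta)v\big)\ge h+\eta\quad\text{for all small }\eta>0.$$

For small $\eta$, adding a nonnegative vector of size $O(\eta)$ to $a$ or $b$ does not change its cell. So $\beta_M(a,b)\ge k$ gives $\beta_M(a,b+2\eta v)\ge k$, which implies the inequality. In the other direction, the inequality gives $\beta_M(a+\frac12\eta v,\,b+\frac32\eta v)\ge k$, and this rank equals $\beta_M(a,b)$. ∎

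Thus two modules have the same $\lambda_w$ exactly when they have the same barcode on every line of direction $v$. Every comparable pair of cells contains a pair seen by some weight. Hence $d_\Lambda(M,N)=0$ if and only if $\beta_M=\beta_N$, which is Vipond's injectivity theorem.

**Lemma 3.3** (Grid Recovery). There is a smallest grid $\Gamma(M)$ on which $M$ is constant. It is determined by $\lambda_w(M)$, for any single weight $w$.

*Proof.* Put $c$ in $\Gamma_i(M)$ if the following holds for all $z$ in some nonempty relatively open subset of the hyperplane $\{z_i=c\}$: the map $M(z-\eta v\le z+\eta v)$ is non-invertible for all small $\eta>0$. A map is invertible when its rank equals the dimensions of its source and target. So $\lambda_w(M)$ determines $\Gamma(M)$ by Lemma 3.2.

Let $M$ be constant on $\Gamma'$. If $z$ lies on no hyperplane of $\Gamma'$, the map above is invertible for small $\eta$. If $z$ lies on exactly one, it is the map between the two cells that meet at $z$. Hence $c\in\Gamma_i(M)$ if and only if $c\in\Gamma'_i$ and some map between cells adjacent across $\{z_i=c\}$ is non-invertible. In particular $\Gamma(M)\subseteq\Gamma'$.

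Any structure map within a cell of $\Gamma(M)$ is a composite of maps between adjacent cells of $\Gamma'$, across hyperplanes not in $\Gamma(M)$. It is therefore invertible. ∎

**Definition 3.4** (Determining Set). A set $W$ of weights is *$\varepsilon$-determining for $M$* if every module $N$ with $\lambda_w(N)=\lambda_w(M)$ for all $w\in W$ satisfies $d_\Lambda(M,N)\le\varepsilon$. For $\varepsilon=0$ we say *determining*. Put

$$\nu(m,\varepsilon)=\max_{M\in\mathcal M_m}\ \min\{|W|:\ W\text{ is }\varepsilon\text{-determining for }M\}.$$

The set $W$ may depend on $M$, so lower bounds on $\nu$ apply to adaptive choices of weights. The empty set is never $\varepsilon$-determining.

## 4 Injectivity with Finitely Many Weights

### 4.1 Exact Recovery

**Theorem 4.1** (Adaptive Injectivity). There is a procedure that requests finitely many weighted landscapes of an unknown module $M$ and outputs $\beta_M$. It makes at most $2m^{2n-1}+1$ requests in each of the following cases:

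1. $M$ has size at most $m$;
2. $M$ is a homology module of a complex with at most $m$ simplices, each entering at a single grade.

The requested weights form a determining set for $M$.

*Proof.* First request $\lambda_{\mathbf 1}(M)$ and find $\Gamma(M)$. In both cases $|\Gamma_i(M)|\le m$. Write $M_j$ for the space on the cell $C_j$, and $\beta(j,j')$ for the rank between cells $j\le j'$. Any one value $\beta(j,j')$ costs one request, because we can choose $a\in C_j$ and $b\in C_{j'}$ with $b-a$ strictly positive.

We find $\beta(j,\cdot)$ by induction on $j_1$. It is zero if some $j_i=0$. Otherwise put $j^-=j-e_1$ and, for $j'\ge j$,

$$F_j(j')=\beta(j,j')-\beta(j^-,j')=\dim\frac{\operatorname{im}(M_j\to M_{j'})}{\operatorname{im}(M_{j^-}\to M_{j'})}.$$

The structure maps induce surjections between these quotients, so $F_j$ is non-increasing. Its largest value is

$$\mu(j)=F_j(j)=\dim\operatorname{coker}(M_{j^-}\to M_j).$$

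This number is already known, since the weight $\mathbf 1$ sees a pair in any two adjacent cells.

Fix a threshold $\theta\in[\mu(j)]$ and the coordinates $j'_3,\dots,j'_n$. The set $\{F_j\ge\theta\}$ is then a downset in an array with at most $m$ rows and $m$ columns. The usual staircase search finds it with at most $2m$ evaluations: test the remaining entry with least $j'_1$ and greatest $j'_2$, and either answer settles a whole row or column. So $F_j$ costs at most $2m^{n-1}\mu(j)$ requests.

For fixed $j_2,\dots,j_n$ we have $\sum_{j_1}\mu(j)\le m$. To see this, choose points $a^-\in C_{j^-}$ and $a\in C_j$ on a fixed line parallel to the first axis. In case 1, the cokernel is spanned by the generators present at $a$ but not at $a^-$. In case 2, it embeds in the relative homology of the complexes at $a$ and $a^-$, so its dimension is at most the number of simplices added. Each generator or simplex is added at most once along the line.

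Thus $\sum_j\mu(j)\le m^n$, which gives the bound. The procedure is correct on every module, whatever its size. A module $N$ that gives the same answers produces the same output, so $\beta_N=\beta_M$. ∎

### 4.2 Approximate Recovery

Let $W_L$ be the set of weights whose direction is proportional to some $z\in[L]^n$ with $\|z\|_\infty=L$. Then $|W_L|\le nL^{n-1}$.

**Lemma 4.2.** For every $d\ge0$ there is a nonnegative multiple $u$ of a direction from $W_L$ with $d\le u\le d+(\|d\|_\infty/L)\mathbf 1$.

*Proof.* If $d=0$, take $u=0$. Otherwise take $z_i=\max\{1,\lceil Ld_i/\|d\|_\infty\rceil\}$ and $u=\|d\|_\infty z/L$. ∎

**Proposition 4.3** (Approximate Injectivity). Let $0<\varepsilon\le1$ and $L=\lceil2/\varepsilon\rceil$. Then $W_L$ is $\varepsilon$-determining for every $M\in\mathcal M_m$.

*Proof.* Let $N$ have the same landscapes as $M$ on $W_L$. By Lemmas 3.2 and 3.3, both modules vanish outside the positive orthant and are constant on a grid with coordinates in $[0,1]$. We claim that

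$$\beta_N(a,b)\ge\beta_M(a-\varepsilon\mathbf 1,\,b+\varepsilon\mathbf 1)\quad\text{for all }a\le b.\tag{1}$$

The right side vanishes unless $a\ge0$. Neither side changes if coordinates of $a$ and $b$ that exceed $2$ are replaced by $2$. So assume $a,b\in[0,2]^n$, and apply Lemma 4.2 to $d=b-a$. Then

$$\beta_N(a,b)\ge\beta_N(a,a+u)=\beta_M(a,a+u)\ge\beta_M(a-\varepsilon\mathbf 1,\,b+\varepsilon\mathbf 1).$$

Every direction satisfies $v\ge\mathbf 1$, so (1) gives $\lambda_w(N)\ge\lambda_w(M)-\varepsilon$ for every $w$. The same argument applies with $M$ and $N$ exchanged. ∎

The last step is the comparison with the erosion distance found in [FMN26].

## 5 Lower Bounds

We hide changes of the rank invariant in small pairs of boxes, each visible from only a narrow range of directions. A *box* is a product of bounded intervals of the form $[s,t)$.

### 5.1 Switches

**Definition 5.1** (Switch). Let $A,B$ be boxes with $a\le b$ for all $a\in A$ and $b\in B$. A module $N$ is a *switch of $M$ at $(A,B)$* if $\beta_N=\beta_M$ outside $A\times B$, while on $A\times B$ both are constant and $\beta_N<\beta_M$.

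The name is borrowed from discrete tomography, where switches preserve line sums [Rys57]. By Lemma 3.2, $\lambda_w(N)\ne\lambda_w(M)$ if and only if $w$ sees a pair in $A\times B$. In that case we say that $w$ *sees* $(A,B)$. A determining set must see every pair of boxes at which $M$ has a switch.

Call a box $A$ *isolated* for a non-decreasing function $f$ if $f$ is constant on $A$, and takes a different value at each point outside $A$ that is comparable to a point of $A$.

**Lemma 5.2** (Switching). Let $f,g:\mathbb R^n\to\{0,\dots,r\}$ be non-decreasing and constant on the cells of a grid. Suppose that $f$ vanishes outside a translate of the positive orthant, and that $g(a)>0$ implies $f(a)=r$. Then there is a module with rank invariant

$$\beta(a,b)=\min\{f(a),\ r-g(b)\}.\tag{2}$$

Let $A,B$ be boxes as in Definition 5.1, with $A$ isolated for $f$ and $B$ isolated for $g$. Suppose $f|_A=k$ and $g|_B=r-k$, where $0<k<r$. Then every module satisfying (2) has a switch at $(A,B)$, of pointwise dimension at most $r$.

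*Proof.* In a vector space with basis $\xi_1,\dots,\xi_r$, put

$$Z_a=\langle\xi_1,\dots,\xi_{f(a)}\rangle,\qquad Y_a=\langle\xi_{r-g(a)+1},\dots,\xi_r\rangle.$$

These families are increasing and $Y_a\subseteq Z_a$. The module $Z/Y$ has ranks $\dim\big((Z_a+Y_b)/Y_b\big)$, which are given by (2).

Now replace $Z_a$ for $a\in A$, and $Y_b$ for $b\in B$, by

$$Z'=\langle\xi_1,\dots,\xi_{k-1},\ \xi_k+\xi_{k+1}\rangle,\qquad Y'=\langle\xi_k+\xi_{k+1},\ \xi_{k+2},\dots,\xi_r\rangle.$$

The space $Z'$ lies between the spans of the first $k-1$ and the first $k+1$ basis vectors. The space $Y'$ lies between the spans of the last $r-k-1$ and the last $r-k+1$. Since the boxes are isolated, both families remain increasing. We still have $Y\subseteq Z$, because $g=0$ on $A$ and $f=r$ on $B$. So the quotient is again a module.

Modulo $\langle\xi_{s+1},\dots,\xi_r\rangle$, the space $Z'$ has dimension $\min\{k,s\}$. Modulo $Y'$, the vectors $\xi_1,\dots,\xi_k$ form a basis, so $\langle\xi_1,\dots,\xi_s\rangle$ has dimension $\min\{s,k\}$. Hence (2) still holds outside $A\times B$. On $A\times B$ the rank is $k-1$, since $Z'\cap Y'=\langle\xi_k+\xi_{k+1}\rangle$. ∎

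**Proposition 5.3** (Fixed Weights). A set $W$ is determining for every module if and only if it is dense in the space of weights. If $W$ is not dense, it fails on two modules of pointwise dimension at most $2$.

*Proof.* Two modules are constant on a common grid. The weights that see a pair in two given comparable cells include a nonempty open set. So a dense $W$ is determining.

Otherwise, let $v$ be the direction of a weight outside the closure of $W$. For small $\delta$, no weight of $W$ sees the boxes $A=[0,\delta)^n$ and $B=v+A$. Let $f$ be $1$ on $A$, $2$ on the rest of the positive orthant, and $0$ elsewhere. Put $g(b)=f(b-v)$, and apply Lemma 5.2 with $r=2$ and $k=1$. ∎

**Example 5.4** (Pointwise Dimension Two). If $M$ has pointwise dimension at most $1$, any single weight is determining. Indeed, every structure map is a composite of maps between adjacent cells, and it is nonzero exactly when they all are.

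Dimension $2$ is already different. Let $n=2$. Choose antichains $x_1,\dots,x_q$ in $[0,\frac14]^2$ and $y_1,\dots,y_q$ in $[\frac12,\frac34]^2$ generically, so that the $q^2$ vectors $y_l-x_j$ are pairwise non-parallel. Take $\delta$ small. Let $f$ be $1$ on the squares $A_j=x_j+[0,\delta)^2$, $2$ on the rest of the upset generated by the $x_j$, and $0$ elsewhere. Define $g$ and $B_l$ in the same way from the $y_l$.

The module $Z/Y$ of Lemma 5.2 is a sum of two staircase interval modules and has size $O(q)$. It has a switch at every $(A_j,B_l)$, and no weight sees two of these pairs. So it needs $q^2$ weights. Each switch lowers a rank from $1$ to $0$, and so affects only the first landscapes.

### 5.2 A Small Module with Many Switches

Fix $q\ge1$ and $0<\delta<1/(16q)$. For $i\in[n]$ and $j\in[q]$, choose numbers

$$x_{i,j}\in J_j,\qquad y_{i,j}\in\tfrac34+J_j,\qquad\text{where }J_j=\Big[\frac{2j-1}{16q},\frac{2j}{16q}\Big].$$

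For each $i$ we take two groups:

- $2q$ generators, with grades $x_{i,j}e_i$ and $(x_{i,j}+\delta)e_i$;
- $2q$ relations, whose grades have $i$-th coordinate $y_{i,j}$ or $y_{i,j}+\delta$, and all other coordinates $\frac12$.

Order each group by its $i$-th coordinate. There are $r=2nq$ generators and $r$ relations. All grades lie in $[0,1]^n$, with the generators below $\frac12\mathbf 1$ and the relations above it. So any $r\times r$ matrix $P$, with rows indexed by generators and columns by relations, presents a module $M_P$.

Let $G$ be the set of generators. Let $S(a)$ be the set of generators whose grade is not $\le a$, and $T(b)$ the set of relations whose grade is $\le b$. Then $S(a)$ is a union of final segments of the groups, and $T(b)$ is a union of initial segments. Put $f(a)=r-|S(a)|$ and $g(b)=|T(b)|$.

The image of $M_P(a\le b)$ is the span of the generators outside $S(a)$, modulo the columns in $T(b)$. Therefore

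$$\beta_{M_P}(a,b)=f(a)+\operatorname{rk}P[S(a),T(b)]-\operatorname{rk}P[G,T(b)].\tag{3}$$

If all these submatrices have full rank, then (3) reduces to (2).

For $j,l\in[q]^n$, define the boxes

$$A_j=\prod_i[x_{i,j_i},\,x_{i,j_i}+\delta),\qquad B_l=\prod_i[y_{i,l_i},\,y_{i,l_i}+\delta).$$

Each $A_j$ is a full level set of $S$, and each $B_l$ is a full level set of $T$. Hence they are isolated for $f$ and $g$ respectively. On them, $f=\sum_i(2j_i-1)$ and $g=\sum_i(2l_i-1)$, and both values lie strictly between $0$ and $r$.

Call $\tau=(j,l)$ *balanced* if these two values sum to $r$, that is, if

$$\sum_i(j_i+l_i)=n(q+1).$$

The number of balanced tuples is the central coefficient of $(z+\dots+z^q)^{2n}$. This polynomial is symmetric and unimodal, and has at most $2nq$ terms. So there are at least $q^{2n-1}/(2n)$ balanced tuples.

**Proposition 5.5.** Over every field there is a module in $\mathcal M_m$, with $m=4nq\lceil\log_22n\rceil$, that has a switch at $(A_j,B_l)$ for every balanced $(j,l)$.

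*Proof.* Choose an extension $\mathbb K/\mathbb F$ of degree at most $\lceil\log_22n\rceil$ that contains $2n$ distinct elements $\theta_1,\dots,\theta_n,\theta'_1,\dots,\theta'_n$. We use Hermite interpolation.

To the $s$-th relation of group $i$, assign the rational function $(z-\theta'_i)^{-s}$. To the $s$-th generator from the end of group $i$, assign the functional that takes the coefficient of $(z-\theta_i)^{s-1}$ in the expansion at $\theta_i$. Let $P$ be the matrix of values of these functionals on these functions.

Let $S$ be a union of final segments, and $T$ a union of initial segments of lengths $t_1,\dots,t_n$. A nontrivial combination of the functions in $T$ has the form $p(z)/\prod_i(z-\theta'_i)^{t_i}$, with $p\ne0$ and $\deg p<|T|$. If all functionals in $S$ kill it, then $p$ has at least $|S|$ zeros, counted with multiplicity. So the columns of $P[S,T]$ are independent when $|S|\ge|T|$. When $|S|<|T|$, shorten the segments of $T$ until the two sizes agree. In both cases $P[S,T]$ has full rank.

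Thus $M_P$ satisfies (2), and Lemma 5.2 gives the switches over $\mathbb K$. Now restrict scalars to $\mathbb F$. ∎

### 5.3 Separating the Directions

It remains to place the boxes so that different switches need different weights. To get the right dependence on $\varepsilon$, we keep $\delta$ as large as the volume of the space of directions allows.

**Lemma 5.6** (Separation). There is $c=c(n)\in(0,\frac1{16})$ with the following property. For every $q$ and

$$\delta=c\,q^{-(2n-1)/(n-1)},$$

the numbers $x_{i,j},y_{i,j}$ can be chosen so that there is a set $\mathcal T$ of at least $q^{2n-1}/(4n)$ balanced tuples, no two of which have their boxes seen by a common weight.

*Proof.* Choose all the numbers independently and uniformly in their intervals. For $\tau=(j,l)$ put $d_i=y_{i,l_i}-x_{i,j_i}$. Then

$$\tfrac58\le d_i\le\tfrac78,\qquad\Big|d_i-\tfrac34-\frac{l_i-j_i}{8q}\Big|\le\frac1{16q}.\tag{4}$$

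Say that distinct balanced tuples $\tau,\tau'$ *collide* if one weight sees the boxes of both. In that case there are vectors $u$ and $u'=\rho u$ within $\delta$ of $d$ and $d'$ in every coordinate. By (4) we have $\rho<2$, so $|d'_i-\rho d_i|\le3\delta$ for all $i$. Fix any index $i_0$ and put $\rho_0=d'_{i_0}/d_{i_0}<2$. Eliminating $\rho$ gives

$$|d'_i-\rho_0d_i|\le9\delta\quad\text{for all }i.\tag{5}$$

Fix $\tau$. We bound the expected number of $\tau'$ that collide with it, grouping them by the nonempty set $I=\{i:(j'_i,l'_i)\ne(j_i,l_i)\}$. Take $i_0\notin I$ if $I\ne[n]$, and $i_0=1$ otherwise. Let $I'=I\setminus\{i_0\}$ and $s=|I'|\ge1$.

There is one choice of $(j'_{i_0},l'_{i_0})$ if $I\ne[n]$, and there are at most $q^2$ if $I=[n]$. Fix this choice and condition on all the random numbers with first index $i_0$. This fixes $\rho_0$.

*Counting candidates.* For $i\in I'$, (4) and (5) imply

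$$\Big|\tfrac34+\frac{l'_i-j'_i}{8q}-\rho_0\Big(\tfrac34+\frac{l_i-j_i}{8q}\Big)\Big|\le\frac{12}{16q}.$$

This leaves at most $13$ values of $l'_i-j'_i$. Choose these differences, and then choose $j'_i$ for all but one $i\in I'$. Balance determines the sum $j'_i+l'_i$ for the last index, and so determines that pair. There are therefore at most $13^sq^{s-1}$ candidates.

*Probability for one candidate.* For $i\in I'$, the number $d'_i$ involves, with coefficient $\pm1$, a random number that does not occur in $d_i$. That number is uniform on an interval of length $1/(16q)$. So (5) holds at $i$ with conditional probability at most $288\,\delta q$. These events are conditionally independent for different $i\in I'$.

Summing over $I$, the expected number of tuples colliding with $\tau$ is

$$O\Big(q^2\,q^{n-2}(\delta q)^{n-1}+\sum_{s=1}^{n-1}q^{s-1}(\delta q)^s\Big).$$

The first term equals $c^{n-1}$. The sum is $O(c)$, because $\delta q^2\le c$. For small $c$, each $\tau$ therefore collides with some other tuple with probability at most $\frac12$. So in some outcome at least half of the balanced tuples collide with no other. Let $\mathcal T$ be the set of these. ∎

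### 5.4 The Number of Weights

**Theorem 5.7** (Optimal Number of Weights). Over every field, for all $m\ge1$ and $0\le\varepsilon\le1$,

$$\nu(m,\varepsilon)=\Theta\big(\min\{m^{2n-1},\ \varepsilon^{1-n}\}\big),$$

where $0^{1-n}=\infty$. The constants depend only on $n$.

*Proof.* The upper bound follows from Theorem 4.1 and Proposition 4.3.

For the lower bound, take the module $M$ of Proposition 5.5, with the positions given by Lemma 5.6. If $|W|<q^{2n-1}/(4n)$, then for some $(j,l)\in\mathcal T$ no weight of $W$ sees $(A_j,B_l)$. The switch $N$ at these boxes has the same landscapes as $M$ on $W$.

We claim that $d_\Lambda(M,N)\ge\delta/2$. Let $w$ be the weight that sees the pair of centres of the two boxes, and write these centres as $z\pm hv$. By (4), $\mathbf 1\le v\le\frac75\mathbf 1$. So for $|t|\le\delta/4$ we have $z-(h+t)v\in A_j$ and $z+(h+t)v\in B_l$. If $k$ is the value of $\beta_M$ on $A_j\times B_l$, then

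$$\lambda_w(M)(k,z)\ge h+\delta/4,\qquad\lambda_w(N)(k,z)\le h-\delta/4.$$

This proves the claim.

Take the largest $q\ge1$ such that $4nq\lceil\log_22n\rceil\le m$ and $\delta/2>\varepsilon$. Then $q^{2n-1}=\Omega(\min\{m^{2n-1},\varepsilon^{1-n}\})$, and $W$ is not $\varepsilon$-determining for $M\in\mathcal M_m$. If there is no such $q$, the minimum is $O(1)$ and the bound follows from $\nu\ge1$. ∎

## 6 Nonlinear Rescalings

A weighted landscape is the landscape of weight $\mathbf 1$ after a linear change of scale [Vip18]. This suggests a larger family.

**Definition 6.1** (Rescaled Landscape). A *rescaling* is a tuple $\varphi=(\varphi_1,\dots,\varphi_n)$ of increasing homeomorphisms of $\mathbb R$. Put $\lambda_\varphi(M)=\lambda_{\mathbf 1}(M\circ\varphi^{-1})$. A set of rescalings is *determining for $M$* if every module with the same landscapes on that set has rank invariant $\beta_M$.

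By Lemma 3.2, $\lambda_\varphi$ records exactly the ranks of the pairs $a\le b$ for which $\varphi_i(b_i)-\varphi_i(a_i)$ is independent of $i$. We say that $\varphi$ *sees* these pairs.

**Theorem 6.2** (Optimal Number of Rescalings). Over every field, each module of size at most $m$ has a determining set of at most $nm^{n-1}+1$ rescalings. The set can be chosen from $\lambda_{\mathbf 1}(M)$ alone. Some modules of size at most $m$ need $\Omega(m^{n-1})$ rescalings.

*Proof.* *Upper bound.* The identity rescaling gives $\Gamma(M)$. Choose $\psi_i$ sending the $j$-th point of $\Gamma_i(M)$ to $j$. Then $M'=M\circ\psi^{-1}$ is constant on the cubes $j+[0,1)^n$ for $j\in\mathbb Z^n$. Its rank invariant is determined by the values at pairs $j\le j'$ in $[m]^n$.

Lemma 4.2, with $L=m$ and $d=j'-j$, gives $u\in d+[0,1)^n$ such that a weight of $W_m$ sees $(j,j+u)$. The point $j+u$ lies in the cube of $j'$. So the rescalings $(w_i\psi_i)_i$ for $w\in W_m$, together with the identity, determine $\beta_M$. Any module with the same landscape for the identity has the same grid, so this set is determining.

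*Lower bound.* Use the module of Proposition 5.5. We show that one rescaling $\varphi$ sees the boxes of at most $nq^2(2q)^{n-2}$ balanced tuples.

For $i\in[n]$ and $j,l\in[q]$, define the open interval

$$I_i(j,l)=\{\varphi_i(b)-\varphi_i(a):\ a\in[x_{i,j},x_{i,j}+\delta),\ b\in[y_{i,l},y_{i,l}+\delta)\}.$$

The boxes of a tuple are seen if and only if $\bigcap_iI_i(j_i,l_i)\ne\emptyset$.

For fixed $i$ and $t$, the pairs $(j,l)$ with $t\in I_i(j,l)$ form a chain in $[q]^2$. This is because $a\mapsto\varphi_i^{-1}(\varphi_i(a)+t)$ is increasing. Such a chain has fewer than $2q$ elements, and $j+l$ is injective on it.

Let $\eta>0$ be smaller than the distance between any two distinct endpoints of the intervals $I_i(j,l)$. A nonempty intersection contains $t=t_0+\eta$, where $t_0$ is the left endpoint of one of the intervals $I_{i_0}(j_{i_0},l_{i_0})$. There are $nq^2$ choices of $(i_0,j_{i_0},l_{i_0})$, and each fixes $t$. The other $n-1$ pairs then lie in known chains. After choosing $n-2$ of them, balance determines the last. This proves the count.

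A determining set must see the boxes of every balanced tuple, and there are at least $q^{2n-1}/(2n)$ of these. So it has at least $q^{n-1}/(n^22^{n-1})$ elements. Take $q$ of order $m$. ∎

## 7 Small Competitors and Simplicial Complexes

The switches of Lemma 5.2 may have much larger presentations than $M$. We now show that knowing a bound on the size of the unknown module helps little. Over a large enough field, all the switches can be found in a single pencil of presentation matrices.

We use the following theorem of Beneš [Ben65]. If $r'=2^d$ with $d\ge1$, there is a fixed network of $2d-1$ layers, each consisting of $r'/2$ disjoint two-way exchanges, that can be set to realise any permutation of $r'$ objects.

**Lemma 7.1** (Rank One Switches). There is $C=C(n)$ such that the following holds in the setting of Section 5.2, over any field $\mathbb K$ with at least $(2q)^C$ elements. There are an $r\times r$ matrix $P$ and vectors $\alpha,\gamma\in\mathbb K^r$ such that, writing $P_t=P+t\alpha\gamma^\top$:

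1. for every balanced $(j,l)$, some $M_{P_t}$ is a switch of $M_P$ at $(A_j,B_l)$;
2. every $P_t$ is a product of $O(\log2q)$ matrices, each with $O(q)$ rows, columns and nonzero entries.

*Proof.* Let $\mathcal F$ be the family of pairs $(S(a),T(b))$ with both sets nonempty. It has at most $(2q+1)^{2n}$ members, and contains $(G,T(b))$ whenever $T(b)\neq\emptyset$. Form a family $\mathcal Q$ by taking every square member of $\mathcal F$, together with two distinct maximal square subpairs of every non-square member.

*Choice of $P$.* Let $r'$ be the least power of two with $r'\ge r$. Replace each exchange in the Beneš network by a $2\times2$ matrix of indeterminates, and multiply the layers. Let $P$ be the upper left $r\times r$ block of the product. The product specialises to every permutation matrix, so every minor of $P$ is a nonzero polynomial.

The product of the minors indexed by $\mathcal Q$ has degree at most $(2q)^{O(1)}$. For large $C$ it is therefore nonzero at some point with coordinates in $\mathbb K$. Fix such a point.

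*Choice of $\alpha$ and $\gamma$.* For $(S,T)\in\mathcal Q$, consider the bilinear form

$$\sigma_{S,T}(\alpha,\gamma)=\gamma_T^\top\,P[S,T]^{-1}\alpha_S.$$

An invertible matrix has no zero row or column, so this form involves exactly the variables $\alpha_S$ and $\gamma_T$. The forms are thus nonzero and pairwise distinct. By the same degree argument, we can choose $\alpha,\gamma$ at which their values are nonzero and pairwise distinct.

*The switches.* The matrix determinant lemma gives

$$\det P_t[S,T]=\det P[S,T]\,(1+t\sigma_{S,T}).$$

Let $(S_0,T_0)$ be the value of $(S,T)$ on $A_j\times B_l$. It is square because $(j,l)$ is balanced. Take $t=-1/\sigma_{S_0,T_0}$. Then $(S_0,T_0)$ is the only member of $\mathcal Q$ that is singular for $P_t$. Every other member of $\mathcal F$ retains a nonsingular maximal square submatrix, and so has full rank. Since $S_0\ne G$, formula (3) shows that the rank invariant drops on $A_j\times B_l$ and nowhere else.

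For statement 2, use the layers of the network with one extra coordinate. The first factor stores $\gamma^\top x$ in that coordinate, where $x$ is the input vector. The last factor adds $t\alpha$ times it to the output. ∎

**Theorem 7.2** (Small Competitors). In each row of the table there is $c>0$ such that, for all large $m$, the stated class contains a module $M$ with the following property. For every set $W$ of fewer than $c\,b(m)$ weights, the class contains a module $N$ with $\beta_N\ne\beta_M$ and $\lambda_w(N)=\lambda_w(M)$ for all $w\in W$.

| Field | Class | $b(m)$ |
|---|---|---|
| infinite | size at most $m$ | $m^{2n-1}$ |
| finite | size at most $m$ | $(m/\log m)^{2n-1}$ |
| $\mathbb F_p$ | $H_1$ of a 2-dimensional complex with at most $m$ simplices, each entering at one grade | $(m/\log^3m)^{2n-1}$ |

The constant depends only on $n$, and in the last row also on $p$.

*Proof.* Combine Lemmas 5.6 and 7.1. Any set of fewer than $q^{2n-1}/(4n)$ weights fails to distinguish $M_P$ from some switch $M_{P_t}$. Over $\mathbb K$, all these modules have size at most $4nq$.

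For infinite $\mathbb F$, take $\mathbb K=\mathbb F$. For finite $\mathbb F$, take an extension of degree $\kappa=O(\log q)$ and restrict scalars. This proves the first two rows.

For the last row, write $P_t=Q_D\cdots Q_1$ as in Lemma 7.1. We first make the presentation sparse. Add an auxiliary generator at grade $\frac12\mathbf 1$ for each basis vector of each intermediate space. For each such generator $\zeta$ in the source of $Q_s$, add the relation $\zeta=Q_s\zeta$ at the same grade. Replace each original relation by the corresponding column of $Q_1$, keeping its grade. Eliminating the auxiliary generators recovers $M_{P_t}$.

The new presentation has $O(q\log q)$ generators, relations and nonzero entries over $\mathbb K$. Restricting scalars replaces each entry by a $\kappa\times\kappa$ block. This leaves $O(q\log^3q)$ generators, relations and nonzero entries over $\mathbb F_p$.

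Now build a complex. Start with a base vertex at grade $0$. For each generator, add the boundary of a triangle through that vertex, at the grade of the generator. Represent each nonzero relation by a closed edge path $v_0,\dots,v_L=v_0$, which runs round each generator's circle as many times as its coefficient in $\{0,\dots,p-1\}$.

At the grade of the relation, attach a disc along this path. Use new vertices $u_0,\dots,u_{L-1},o$ and, with indices modulo $L$, the triangles

$$\{v_s,v_{s+1},u_s\},\qquad\{v_{s+1},u_s,u_{s+1}\},\qquad\{u_s,u_{s+1},o\}.$$

The result is a simplicial complex with $O(p\,q\log^3q)$ simplices. By cellular homology, its first homology module has the given presentation. Take $q$ of order $m/(p\log^3m)$. ∎

By Theorem 4.1, the first row is optimal up to a constant, and the exponent $2n-1$ is optimal in all three rows.

## 8 Conclusion

The continuum of weights in Vipond's injectivity theorem can be replaced by a finite set adapted to the module. For modules of size $m$, the worst-case size of that set has order $m^{2n-1}$. Nonlinear rescaling of the axes lowers the order to $m^{n-1}$ and no further. For approximate recovery in the unit cube, a uniform net of directions is optimal up to a constant, until it becomes as large as the set needed for exact recovery.

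These bounds concern the worst case, and they count landscapes rather than running time. Several questions remain open:

1. Can the logarithmic factors in the last two rows of Theorem 7.2 be removed?
2. How does the number of weights depend on the pointwise dimension? For two parameters and dimension $2$, Example 5.4 and Theorem 4.1 place it between orders $m^2$ and $m^3$.
3. How many weights are needed for $H_0$-modules, or for density–Rips bifiltrations of Euclidean point clouds?
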